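# A Short Proof That the Connected k-Center Problem Is NP-Complete

Claude

*Autonomous unpublished manuscript*

The Connected k-Center (CkC) problem asks for a partition of a graph, whose nodes carry vectors in d dimensions, into k connected clusters of small radius. Ge et al. proved that its decision version is NP-complete for every fixed k ≥ 2 and d ≥ 1. We give a simpler proof. It applies a classical graph construction for Set Splitting and places the nodes on four points of a line. It has no center nodes and no variable gadgets, and it never needs to determine which centers a solution uses. The hard instances are connected and have four distinct attribute vectors, whereas instances with three are solvable in polynomial time. The same instances recover the known result that, for fixed k ≥ 2, no polynomial algorithm has approximation ratio 2 − ε unless P = NP.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

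General Terms: Algorithms, Theory

Additional Key Words and Phrases: Connected clustering, k-center, NP-completeness, set splitting

## 1. INTRODUCTION

A dataset may record both what its entities are like and how they are linked. The Connected k-Center (CkC) problem of Ge et al. [2008] uses both kinds of information. The attributes determine the radius of a cluster, and the links must hold the cluster together.

Without the links, the problem is easy for fixed k, since one can try every choice of centers. The main theorem of Ge et al. [2008, Theorem 3.4] says that with the links it is NP-complete, already for two clusters on a line. This article gives a short proof of that theorem for all k ≥ 2 and d ≥ 1.

### 1.1 Motivating Applications

Connected clusters model market segments and research communities [Ge et al. 2008], as well as groups of tide gauge stations [Drexler et al. 2022]. The hardness theorem explains why such applications turn to heuristics, approximations or restricted graphs. The difficulty is that two clusters may compete for the nodes they need in order to stay connected. Our reduction consists of this competition and little else.

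### 1.2 Contributions and Outline

Our contributions are as follows.

(1) We reprove that CkC is NP-complete for every fixed k ≥ 2 and d ≥ 1. For k = 2, the constructed graph contains only the elements of a set system and two copies of each set.

(2) For each such k and d, our instances are connected and use four distinct attribute vectors. We show that instances with at most three are solvable in polynomial time.

(3) From the same instances we recover the lower bound of 2 − ε on the approximation ratio, for fixed k ≥ 2 and assuming P ≠ NP.

Section 2 discusses earlier proofs and the origin of our graph. Section 3 defines the problem and proves the main theorem. Section 4 treats inapproximability, and Section 5 concludes.

## 2. RELATED WORK

### 2.1 Theory and Algorithms

Ge et al. [2008] reduce from 3SAT. Besides literal and clause nodes, they introduce two intended centers and two gadget nodes per variable. They show that the intended centers must be chosen, that these centers determine the clusters of the gadget and clause nodes, and that the gadgets separate each literal from its negation. The idea of letting coordinates pin some nodes to opposite clusters, while other nodes remain free, is theirs, and we keep it.

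Drexler et al. [2022] give another reduction from 3SAT. As we recall their construction, it retains the two intended centers and the literal nodes, and uses one consistency node per variable. It shows that ratios below 3 are NP-hard to achieve when the two centers are prescribed. They also refute the 6-approximation claimed by Ge et al. Eube and Röglin [2026] use gadgets based on the reduction of Ge et al. to prove Ω(log* k)-hardness of approximation when k and the metric are part of the input. We do not reprove these stronger lower bounds.

Our proof dispenses with both the intended centers and the encoding of truth values. What remains is symmetric, so one argument handles both clusters.

### 2.2 Partitioning Graphs into Connected Parts

The graph we use is not new. A clique on the elements of a hypergraph, together with two copies of every hyperedge, is the core of the proof by Brouwer and Veldman [1987] that contractibility to a four-node path is NP-complete; see also Kern and Paulusma [2018]. Van 't Hof et al. [2009] study the closely related problem of finding two disjoint connected subgraphs that contain prescribed terminal sets. To our recollection, their hardness proof for split graphs uses this same graph.

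A CkC instance cannot prescribe terminals, and each cluster must contain its own center. Our addition is a placement on the line that meets both requirements without further nodes: a single element is shifted by one unit, and the symmetry of Set Splitting lets it serve as a center. We use none of the results of this subsection in our proofs.

## 3. PROBLEM DEFINITION AND COMPLEXITY ANALYSIS

We first state the two problems involved and then reduce one to the other.

### 3.1 Preliminaries and Problem Definition

*Definition 3.1 (CkC Problem, Decision Version).* The input is a graph G = (V, E), a map w : V → ℚ^d and a rational r > 0. A *cluster* is a set X ⊆ V such that G[X] is connected and some *center* c ∈ X satisfies ‖w(v) − w(c)‖ ≤ r for all v ∈ X. The question is whether V can be partitioned into k clusters.

We use the Euclidean norm. Ge et al. allow the distance function to be specified, so hardness for this norm implies hardness for their formulation. Membership in NP holds for any distance that can be compared with r in polynomial time.

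*Definition 3.2 (Set Splitting).* The input is a finite set U and a family 𝓕 of subsets of U. The question is whether there is a *splitting*, that is, a partition of U into A and B such that every S ∈ 𝓕 meets both A and B.

Set Splitting, also called hypergraph 2-colorability, is NP-complete [Lovász 1973; Garey and Johnson 1979, problem SP4]. We assume that 𝓕 has at least two members and that none is empty, since all other instances are trivial. Remark (1) below shows that the argument also works directly from 3SAT.

### 3.2 Complexity Analysis

The idea is to put one copy of every set at each end of a short segment. The ends are too far apart to share a cluster, while an element in the middle may join either side. Each copy needs one of its elements on its own side, and this is exactly the splitting condition.

**THEOREM 3.3.** *For every fixed k ≥ 2 and d ≥ 1, the CkC problem is NP-complete. This holds even if G is connected, r = 1, and all attribute vectors lie in {0, 1, 2, 3} × {0}^(d−1).*

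PROOF. A partition and its centers can be checked in polynomial time, so the problem is in NP. For hardness, we set all coordinates but the first to zero and regard w(v) as a number. Let k = 2 for now. From (U, 𝓕) we build the following instance in polynomial time.

(1) Make U a clique. For each S ∈ 𝓕, add two nodes S⁻ and S⁺, each adjacent exactly to the elements of S. Let 𝓕⁻ and 𝓕⁺ be the two sets of copies. This graph is connected.

(2) Fix any u₀ ∈ U, set r = 1, and place the nodes as follows.

| Nodes | 𝓕⁻ | u₀ | U ∖ {u₀} | 𝓕⁺ |
|---|:-:|:-:|:-:|:-:|
| Coordinate w | 0 | 1 | 2 | 3 |

Suppose that A, B is a splitting, named so that u₀ ∈ A. The sets A ∪ 𝓕⁻ and B ∪ 𝓕⁺ partition V. Each is connected, since it consists of a clique and of nodes that have a neighbor in that clique. The first has coordinates in {0, 1, 2}, so u₀ is a center. The second has coordinates in {2, 3}, so any of its nodes is a center.

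Conversely, suppose that V is partitioned into two clusters. Nodes of one cluster are at most 2 apart, so no cluster meets both 𝓕⁻ and 𝓕⁺. Hence one cluster contains 𝓕⁻ and the other contains 𝓕⁺. Both clusters are connected and have at least two nodes, so every node has a neighbor in its own cluster. Applied to S⁻ and S⁺, this shows that every S ∈ 𝓕 has an element in each cluster. The clusters therefore induce a splitting of U.

For k > 2, attach k − 2 new leaves with coordinate 3 to a node of 𝓕⁻. Each leaf is at distance 3 from its only neighbor, so it forms a singleton cluster in every solution. Thus the enlarged graph has a partition into k clusters exactly when the original graph has a partition into two. □

Table I compares this proof with the original one.

*Table I. The Two Reductions*

| | Ge et al. [2008] | Theorem 3.3 |
|---|---|---|
| Nodes for k = 2 | centers, literals, clauses, two gadget families | elements, two copies of each set |
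| Centers must be forced | yes | no |
| Consistency of literals must be proved | yes | no |
| Distinct coordinates for k = 2 | 5 | 4 |
| Graph connected for k > 2 | no | yes |

The next proposition is not needed for the theorem. It shows that four attribute vectors is the minimum possible unless P = NP.

**PROPOSITION 3.4.** *If w takes at most three distinct values, then CkC is solvable in polynomial time, even when k is part of the input.*

PROOF. A cluster with at least two nodes can be split into two clusters, by detaching a leaf of a spanning tree other than the center. So it suffices to find the least number k₀ of clusters that partition V; the answer is yes exactly when k₀ ≤ k ≤ |V|. As k₀ is additive over components, we may assume that G is connected.

Write u ∼ v if ‖w(u) − w(v)‖ ≤ r. If ∼ is not transitive, take u ∼ v ∼ x with u ≁ x. These nodes have three distinct vectors, which are then all the values of w. Hence v is a center for V, and k₀ = 1.

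Otherwise ∼ is an equivalence relation. Delete all edges between different classes. Every cluster lies in one component of the remaining graph, and every such component is a cluster. So k₀ is the number of these components. □

*Remarks*

(1) Little depends on starting from Set Splitting. Take a 3SAT formula with n ≥ 2 variables and m ≥ 2 clauses, and let the clique U consist of the 2n literals. Let 𝓕⁻ have one node per complementary pair and 𝓕⁺ one node per clause, each adjacent to its literals. Place 𝓕⁻ at 0, both literals of the first variable at 1, the other literals at 2, and 𝓕⁺ at 3.

Given a satisfying assignment, the false literals form a cluster with 𝓕⁻, centered at a false literal at 1. The true literals form a cluster with 𝓕⁺, centered at a true literal at 2. Conversely, the argument of Theorem 3.3 shows that one cluster contains a literal of every pair and the other contains a literal of every clause. The latter cluster contains no complementary pair, so making its literals true satisfies the formula. This variant has 3n + m nodes, against 4n + m + 2 in Ge et al. It is closer to the reduction of Drexler et al., but it too needs no center nodes.

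(2) Our instances lie on a coordinate axis, so Theorem 3.3 holds for the L₁ and L∞ norms as well.

## 4. INAPPROXIMABILITY RESULT FOR CkC

The optimization version asks for a partition into k clusters with the least possible r. The following bound is Theorem 4.1 of Ge et al. [2008], and it follows at once from our reduction.

**THEOREM 4.1.** *Fix k ≥ 2, d ≥ 1 and ε > 0. Unless P = NP, no polynomial algorithm approximates CkC within 2 − ε, even on connected graphs with four distinct attribute vectors.*

PROOF. All distances in the instances of Theorem 3.3 are integers. The optimal radius is therefore at most 1 if a splitting exists, and at least 2 otherwise. A (2 − ε)-approximation returns a radius below 2 exactly in the first case, and so decides Set Splitting. □

## 5. CONCLUSION

We derived the NP-completeness of CkC, for all fixed k ≥ 2 and d ≥ 1, by placing a classical Set Splitting graph on four points of a line. One direction uses the symmetry of a splitting to find a center. The other uses only the diameter of a cluster and the fact that a connected graph with at least two nodes has no isolated node. It would be interesting to know whether this construction can also shorten the layered reduction of Eube and Röglin [2026].

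## REFERENCES

BROUWER, A. E. AND VELDMAN, H. J. 1987. Contractibility and NP-completeness. *J. Graph Theory 11*, 1, 71–79.

DREXLER, L., EUBE, J., LUO, K., REINECCIUS, D., RÖGLIN, H., SCHMIDT, M., AND WARGALLA, J. 2022. Connected k-center and k-diameter clustering. arXiv:2211.02176.

EUBE, J. AND RÖGLIN, H. 2026. New algorithms and hardness results for connected clustering. In *Proceedings of the European Symposium on Algorithms*. LIPIcs 388, Article 135. arXiv:2511.19085.

GAREY, M. R. AND JOHNSON, D. S. 1979. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, San Francisco, CA.

GE, R., ESTER, M., GAO, B. J., HU, Z., BHATTACHARYA, B., AND BEN-MOSHE, B. 2008. Joint cluster analysis of attribute data and relationship data: The connected k-center problem, algorithms and applications. *ACM Trans. Knowl. Discov. Data 2*, 2, Article 7.

KERN, W. AND PAULUSMA, D. 2018. Contracting to a longest path in H-free graphs. arXiv:1810.01542.

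LOVÁSZ, L. 1973. Coverings and colorings of hypergraphs. In *Proceedings of the 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*. Utilitas Mathematica, Winnipeg, 3–12.

VAN 'T HOF, P., PAULUSMA, D., AND WOEGINGER, G. J. 2009. Partitioning graphs into connected parts. *Theoret. Comput. Sci. 410*, 4834–4843.
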